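# A short proof of screening consistency in factorial experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward screening with Bonferroni corrected t tests asymptotically recovers the nonzero effects of a completely randomized $2^K$ experiment. The existing proof rests on Berry–Esseen bounds for permutation statistics. This note gives a self-contained proof from two short lemmas, without any normal approximation. The number of factors and the screening depth may both grow, arms may contain only two units, and no condition on the correlations between arms is needed. A nondegeneracy requirement that the original proof uses tacitly is made explicit and weakened. An example shows that it cannot be omitted.

**Keywords:** Bonferroni correction; design-based inference; exchangeable pair; heredity; variable selection

## 1 Introduction

### 1.1 Motivation and contribution

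The main result of the manuscript *Forward screening in factorial experiments*, cited below as FS, is its Theorem 1: testing factorial effects one order at a time selects the correct model with probability tending to one.

The proof in FS has four stages. It imports a permutational Berry–Esseen theorem and a variance concentration bound from a companion paper. It combines them into a studentized Berry–Esseen bound. It then estimates the two types of testing error separately. Finally, it carries the error probabilities through an induction over the orders.

The theorem can be proved with less. Its significance levels decay polynomially in the sample size $N$. As a result, the critical value for $m$ tests exceeds $\sqrt{2\log(2m)}$ by a multiple of $\sqrt{\log N}$. It is therefore enough to bound the largest of $m$ studentized estimation errors by

$$\sqrt{2\log(2m)}+o_{\mathbb P}\big(\sqrt{\log N}\big).$$

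Chernoff's inequality gives this bound for the numerators. All the t statistics have the same denominator, which Chebyshev's inequality controls. The resulting event excludes both types of error at every order.

Appendix A contains the whole argument, including proofs of the permutation inequalities. Besides being more elementary, it removes three restrictions used in FS: a fixed screening depth, a well-conditioned correlation matrix, and control of the largest centered potential outcome.

One qualification is necessary. The conditions printed in FS allow the outcome variances to vanish arbitrarily fast, and in that generality the statement is false (Example 1). The proof in FS excludes this case through one of its constants. Condition 5 below is weaker than what that proof uses (Section 4.1).

### 1.2 Literature review

Dasgupta et al. (2015) developed factorial effects in terms of potential outcomes, and Zhao and Ding (2021) studied their regression estimators. The procedure and theorem considered here come from FS, evidently an early version of Shi et al. (2025). So does the idea of analyzing the tests on candidate sets generated by the true model. For the underlying Berry–Esseen theory, see Shi and Ding (2022). All comparisons below refer to FS, since the journal text was not available to me. I know of no proof by another route.

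Exponential bounds for permutation sums are well established. Lemma 1 is a form of the inequality of Goldstein and Işlak (2014, Theorems 2.1 and 3.1), and the inequality is not claimed as new. Their proof uses a zero bias coupling. The direct proof here avoids constructing that coupling, but uses two ideas behind it. One is Stein's exchangeable pair, applied to concentration by Chatterjee (2007). The other is to prescribe a few values of a permutation by transpositions, as in Bolthausen (1984) and Goldstein (2005). The variance formula (A.1) is due to Hoeffding (1951).

More recently, Sandoval et al. (2026) and Freidling (2026) used concentration inequalities in place of normal approximations to obtain confidence intervals in two-arm experiments.

### 1.3 Notations

Write $[n]=\{1,\dots,n\}$, and let $\Phi$ be the standard normal distribution function. Calligraphic $\mathcal K$ denotes a set of factors, and $\mathbb M$ and $\mathbb A$ denote families of such sets. Limits are taken along a sequence of experiments with $N\to\infty$. The symbols $O$, $o$ and $\Theta$ are uniform over arms, effects and orders.

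## 2 Factorial experiment setup

There are $K\ge2$ binary factors and $Q=2^K$ arms $z\in\{0,1\}^K$. Unit $i\in[N]$ has fixed potential outcomes $Y_i(z)$. The assignment $(Z_1,\dots,Z_N)$ is uniform among those placing $N(z)$ units in each arm $z$. Define

$$\overline Y(z)=\frac1N\sum_iY_i(z),\qquad S(z,z')=\frac1{N-1}\sum_i\{Y_i(z)-\overline Y(z)\}\{Y_i(z')-\overline Y(z')\},$$

and $\mu_4(z)=N^{-1}\sum_i\{Y_i(z)-\overline Y(z)\}^4$. Let $\widehat Y(z)$ and $\widehat S(z,z)$ be the sample mean and sample variance in arm $z$, the latter with divisor $N(z)-1$.

For $\mathcal K\subset[K]$, put $g_{\mathcal K}(z)=\prod_{k\in\mathcal K}(2z_k-1)$. The factorial effect and its estimator are

$$\tau_{\mathcal K}=\frac1Q\sum_zg_{\mathcal K}(z)\overline Y(z),\qquad \widehat\tau_{\mathcal K}=\frac1Q\sum_zg_{\mathcal K}(z)\widehat Y(z).$$

The true model of order $d\ge1$ is $\mathbb M_d^\star=\{\mathcal K:|\mathcal K|=d,\ \tau_{\mathcal K}\ne0\}$. By convention, $\mathbb M_0^\star=\{\varnothing\}$. A *parent* of $\mathcal K$ is a set obtained by deleting one of its elements. Finally, let

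$$\widehat v^2=\frac1{Q^2}\sum_z\frac{\widehat S(z,z)}{N(z)},\qquad v^2=\mathbb E\,\widehat v^2=\frac1{Q^2}\sum_z\frac{S(z,z)}{N(z)}.$$

The last equality is the unbiasedness of the sample variance under simple random sampling.

## 3 Forward screening in factorial experiments

### 3.1 Procedure

Algorithm 1 of FS fits each working model by least squares with weights $N/N(Z_i)$. Up to an additive constant, its criterion is $N\sum_z\{\widehat Y(z)-\sum_{\mathcal K}\theta_{\mathcal K}g_{\mathcal K}(z)\}^2$. The vectors $g_{\mathcal K}$ are orthogonal, so the fitted coefficients are $\widehat\tau_{\mathcal K}$ in every working model. The variance estimate used there is $Q^{-2}\sum_zg_{\mathcal K}(z)^2\widehat S(z,z)/N(z)$, which equals $\widehat v^2$ for every $\mathcal K$.

The algorithm can thus be stated without regression. Let $\mathtt H_d(\mathbb M)$ consist of the sets of size $d$ with at least one parent in $\mathbb M$ (weak heredity), or with all parents in $\mathbb M$ (strong heredity).

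> **Algorithm 1.** Take a depth $D\le K$ and levels $\alpha_1,\dots,\alpha_D\in(0,1)$. Start from $\widehat{\mathbb M}_0=\{\varnothing\}$. For $d=1,\dots,D$, let $\mathbb A=\mathtt H_d(\widehat{\mathbb M}_{d-1})$ and
> $$\widehat{\mathbb M}_d=\Big\{\mathcal K\in\mathbb A:\ |\widehat\tau_{\mathcal K}|\ge\widehat v\,\Phi^{-1}\Big(1-\frac{\alpha_d}{2|\mathbb A|}\Big)\Big\},$$
> which is empty if $\mathbb A$ is empty. Return $\widehat{\mathbb M}=\bigcup_{d=1}^D\widehat{\mathbb M}_d$, the selected model without its intercept.

### 3.2 Consistency of the procedure

The first four conditions are Conditions 1, 2, 4 and 5 of FS.

**Condition 1** (Comparable arm sizes). *For some $N_0$ and fixed constants $0<\underline c\le\overline c$, all arms satisfy $N(z)\ge2$ and $\underline cN_0\le N(z)\le\overline cN_0$.*

**Condition 2** (Signals and levels). *There are constants $\delta\in(-1/2,0]$ and $\delta'>0$ such that the nonzero effects satisfy $|\tau_{\mathcal K}|=\Theta(N^\delta)$ and the levels satisfy $\alpha_d=\Theta(N^{-\delta'})$.*

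**Condition 3** (Fourth moments). *For a constant $\Delta$, we have $\max_z\mu_4(z)\le\Delta^4$.*

**Condition 4** (Heredity). *For the heredity rule used by the algorithm, $\mathbb M^\star_d\subset\mathtt H_d(\mathbb M^\star_{d-1})$ for all $d\in[D]$.*

The last condition is the nondegeneracy requirement. Put

$$\overline S=\frac1Q\sum_zS(z,z),\qquad \kappa_N=\frac{Q^{-1}\sum_z\mu_4(z)}{\overline S^{\,2}}.$$

**Condition 5** (Nondegeneracy). *We have $\overline S>0$ and $K\kappa_N/N\to0$.*

Condition 1 gives $K\le\log_2N$. Under Condition 3, it therefore suffices that the average variance $\overline S$ stay away from zero. Individual arms may have zero variance.

**Theorem 1** (Perfect screening). *Under Conditions 1–5, for any fixed or growing $K$ and $D\le K$,*

$$\lim_{N\to\infty}\mathbb P\Big(\widehat{\mathbb M}=\bigcup_{d=1}^D\mathbb M_d^\star\Big)=1.$$

## 4 Further discussion

### 4.1 Comparison with the original conditions

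Condition 3 of FS bounds the condition number of the correlation matrix of $\widehat Y=(\widehat Y(z))_z$. Theorem 1 does not use it.

Condition 5 above is already implicit in FS. The error bound in its Corollary 2 contains a term of order at least

$$\Big\{\frac{\Delta^4}{N\min_zS(z,z)^2}\Big\}^{1/3}\ \ge\ \Big(\frac{\kappa_N}N\Big)^{1/3}.$$

Section B.3 of FS replaces this error by $\widetilde C(QN_0)^{-1/3}$ with a constant $\widetilde C$, which presupposes $\kappa_N=O(1)$. Even if $\widetilde C$ were allowed to grow, summing the error over the $K$ main effects would require $K^3\kappa_N/N\to0$. Either requirement implies Condition 5, so Theorem 1 covers every case that the original proof covers.

### 4.2 Nondegeneracy cannot be omitted

**Example 1.** Let $K=2$, $D=1$, $N(z)=N/4$ and $\alpha_1=N^{-\delta'}$. Choose four distinct units $i_z$, one for each arm, and set

$$Y_i(z)=g_{\{1\}}(z)+g_{\{2\}}(z)\big(\mathbf 1\{i=i_z\}-N^{-1}\big)+(-1)^iN^{-2}.$$

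The outcomes are bounded, and the only nonzero effect is $\tau_{\{1\}}=1$. Also $S=N^{-1}I+O(N^{-2})$, so the usual covariance formula (Li and Ding, 2017) gives

$$\operatorname{Var}(\widehat Y)=\operatorname{Diag}\{S(z,z)/N(z)\}-S/N=3N^{-2}I+O(N^{-3}).$$

All five conditions printed in FS therefore hold.

With probability tending to $(3/4)^4$, no unit $i_z$ is assigned to its own arm $z$. On that event, $\widehat\tau_{\{2\}}=-N^{-1}+O(N^{-2})$ and $\widehat v=O(N^{-5/2})$. The critical value is $O(\sqrt{\log N})$, so the null effect $\{2\}$ is selected for large $N$.

Here $\kappa_N=\Theta(N)$. Thus the limit in Condition 5 cannot even be relaxed to $K\kappa_N/N=O(1)$.

## 5 Conclusion

Perfect screening follows from an exponential bound for the estimated effects and a second moment bound for their common standard error. Theorem 1 also supplies the screening consistency assumed in the post-selection results of FS. The normal limits in those results, and error control at a fixed significance level, are separate statements and are not reproved here.

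## References

Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 66:379–386.

Chatterjee, S. (2007). Stein's method for concentration inequalities. *Probability Theory and Related Fields*, 138:305–321.

Dasgupta, T., Pillai, N. S., and Rubin, D. B. (2015). Causal inference from $2^K$ factorial designs by using potential outcomes. *Journal of the Royal Statistical Society, Series B*, 77:727–753.

Freidling, T. (2026). Randomization inference with concentration inequalities. arXiv:2609.18586.

FS. *Forward screening in factorial experiments.* Manuscript.

Goldstein, L. (2005). Berry–Esseen bounds for combinatorial central limit theorems and pattern occurrences, using zero and size biasing. *Journal of Applied Probability*, 42:661–683.

Goldstein, L. and Işlak, Ü. (2014). Concentration inequalities via zero bias couplings. *Statistics & Probability Letters*, 86:17–23. arXiv:1304.5001.

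Hoeffding, W. (1951). A combinatorial central limit theorem. *Annals of Mathematical Statistics*, 22:558–566.

Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. *Journal of the American Statistical Association*, 112:1759–1769.

Sandoval, R. J., Balakrishnan, S., Feller, A., Jordan, M. I., and Waudby-Smith, I. (2026). On nonasymptotic confidence intervals for treatment effects in randomized experiments. arXiv:2601.11744.

Shi, L. and Ding, P. (2022). Berry–Esseen bounds for design-based causal inference with possibly diverging treatment levels and varying group sizes. arXiv:2209.12345.

Shi, L., Wang, J., and Ding, P. (2025). Forward selection and post-selection inference in factorial designs. *Annals of Statistics*, 53:506–530.

Zhao, A. and Ding, P. (2021). Regression-based causal inference with factorial experiments: estimands, model specifications, and design-based properties. arXiv:2101.02400.

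## A Technical proofs

### A.1 Preliminaries: two bounds for random permutations

Throughout, $\pi$ is a uniform random permutation of $[N]$.

**Lemma 1** (Exponential moment). *Let $(b_{ji})$ be a real $N\times N$ array with $\sum_ib_{ji}=0$ for every row $j$ and $\sum_{j,i}b_{ji}^2\le N-1$. Suppose that entries in the same row differ by at most $r$. Then $W=\sum_jb_{j\pi(j)}$ satisfies*

$$\psi(t):=\mathbb Ee^{tW}\le\exp\big(t^2e^{6rt}/2\big),\qquad t\ge0.$$

*Proof.* Since the rows sum to zero, $\mathbb E\,b_{j\pi(j)}b_{k\pi(k)}=-\sum_ib_{ji}b_{ki}/\{N(N-1)\}$ for $j\ne k$. Hence

$$\mathbb EW^2=\frac1{N-1}\sum_{j,i}b_{ji}^2-\frac1{N(N-1)}\sum_i\Big(\sum_jb_{ji}\Big)^2\le1.\tag{A.1}$$

Let $U_{jk}=b_{j\pi(j)}+b_{k\pi(k)}-b_{j\pi(k)}-b_{k\pi(j)}$. Then $|U_{jk}|\le2r$ and $\sum_{j<k}U_{jk}=NW$. Swapping $\pi(j)$ and $\pi(k)$ preserves the law of $\pi$ and sends $(W,U_{jk})$ to $(W-U_{jk},-U_{jk})$. So, for any function $f$,

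$$\mathbb E\{Wf(W)\}=\frac1{2N}\sum_{j<k}\mathbb E\big[U_{jk}\{f(W)-f(W-U_{jk})\}\big].\tag{A.2}$$

Taking $f(w)=w$ gives $(2N)^{-1}\sum_{j<k}\mathbb EU_{jk}^2=\mathbb EW^2\le1$.

Now fix $j\ne k$ and $i\ne i'$. Starting from $\pi$, swap the value $i$ into position $j$, and then swap the value $i'$ into position $k$. Each permutation with these two prescribed values has exactly $N(N-1)$ preimages, so the result is uniform among such permutations. The two swaps change $W$ by at most $4r$. Therefore

$$\mathbb E\{e^{tW}\mid\pi(j),\pi(k)\}\le e^{4rt}\psi(t).\tag{A.3}$$

Take $f(w)=e^{tw}$ in (A.2). Apply the mean value theorem and then (A.3), noting that $U_{jk}$ depends only on $\pi(j)$ and $\pi(k)$:

$$\psi'(t)\le\frac{te^{2rt}}{2N}\sum_{j<k}\mathbb E\{U_{jk}^2e^{tW}\}\le te^{6rt}\psi(t).$$

Integrating $\psi'/\psi$ from $0$ to $t$ proves the lemma. □

To represent the experiment, label $N$ positions by arms $z^{(1)},\dots,z^{(N)}$, using each arm $z$ exactly $N(z)$ times. Place unit $\pi(j)$ in position $j$. For $v>0$, define

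$$a_{ji}=\frac{Y_i(z^{(j)})-\overline Y(z^{(j)})}{Q\,N(z^{(j)})\,v},\qquad X_j=a_{j\pi(j)},\qquad L=\sum_j\mathbb EX_j^4.$$

Directly from the definitions,

$$\sum_ia_{ji}=0,\qquad\sum_{j,i}a_{ji}^2=N-1,\qquad\frac{\widehat\tau_{\mathcal K}-\tau_{\mathcal K}}v=\sum_jg_{\mathcal K}(z^{(j)})X_j.\tag{A.4}$$

**Lemma 2** (Common standard error). *If $v>0$ and all $N(z)\ge2$, then $\mathbb E(\widehat v^2/v^2-1)^2\le16L+O(1/N)$.*

*Proof.* For each pair $p=\{j,k\}$ of distinct positions in the same arm $z$, let $h_p=(X_j-X_k)^2$ and $w_p=1/\{N(z)-1\}$. The weights of the pairs containing a given position sum to one. The sample variance of $y_1,\dots,y_n$ equals $\sum_{j<k}(y_j-y_k)^2/\{n(n-1)\}$, so

$$\widehat v^2/v^2=\sum_pw_ph_p.$$

This sum has mean one. Expand its square.

If $p$ and $p'$ are disjoint, $\mathbb Eh_ph_{p'}$ is an average of nonnegative terms over quadruples of distinct units. Adding the terms in which the two pairs of units overlap gives

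$$\mathbb Eh_ph_{p'}\le\frac{\{N(N-1)\}^2}{N(N-1)(N-2)(N-3)}\,\mathbb Eh_p\,\mathbb Eh_{p'}.$$

Disjoint pairs thus contribute at most $1+O(1/N)$.

For the remaining terms, use $h_ph_{p'}\le(h_p^2+h_{p'}^2)/2$. The pairs meeting $p$ have total weight at most $2$, and $h_p^2\le8(X_j^4+X_k^4)$. These terms therefore contribute at most $2\sum_pw_p\mathbb Eh_p^2\le16L$. Subtracting the squared mean finishes the proof. □

### A.2 Proof of Theorem 1

Condition 1 gives $N(z)=\Theta(N/Q)$. Together with Condition 3, this yields

$$v^2=\Theta(\overline S/N)=O(1/N),\qquad L=\sum_z\frac{\mu_4(z)}{Q^4N(z)^3v^4}=\Theta(\kappa_N/N).$$

By Condition 5, $\varepsilon:=(KL)^{1/4}\to0$. By Lemma 2, $\widehat v/v\to1$ in probability.

Consider the deterministic candidate sets $\mathbb A_d=\mathtt H_d(\mathbb M^\star_{d-1})$ for $d\in[D]$. Whenever $m_d=|\mathbb A_d|$ is positive, put

$$t_d=\sqrt{2\log(2m_d)},\qquad q_d=\Phi^{-1}\Big(1-\frac{\alpha_d}{2m_d}\Big).$$

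Orders with $m_d=0$ involve no tests and are omitted from the bounds below. Since $2m_d\le2^{K+1}\le N$, we have $1\le t_d\le\min\{2\sqrt K,\sqrt{2\log N}\}$.

**Bounding all estimation errors.** Let $\beta=\varepsilon/\sqrt K$, and obtain $(b_{ji})$ by centering each row of the array $(a_{ji}\mathbf 1\{|a_{ji}|\le\beta\})$. Put

$$W_{\mathcal K}=\sum_jg_{\mathcal K}(z^{(j)})b_{j\pi(j)},\qquad R=\sum_j|X_j-b_{j\pi(j)}|.$$

By (A.4), $|\widehat\tau_{\mathcal K}-\tau_{\mathcal K}|/v\le|W_{\mathcal K}|+R$ for every $\mathcal K$. The variable $X_j-b_{j\pi(j)}$ is $X_j\mathbf 1\{|X_j|>\beta\}$ minus its mean, so

$$\mathbb ER\le2L/\beta^3=2\varepsilon\sqrt K=o\big(\sqrt{\log N}\big).$$

Neither truncation nor centering increases a sum of squares. Lemma 1 therefore applies to $\pm W_{\mathcal K}$ with $r=2\beta$, and $6rt_d\le24\varepsilon$. For $x\ge0$, Markov's inequality applied to $\exp(\pm t_dW_{\mathcal K})$ gives

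$$\mathbb P\big(|W_{\mathcal K}|>e^{24\varepsilon}t_d+x\big)\le2\exp\big(-e^{24\varepsilon}t_d^2/2-t_dx\big)\le e^{-x}/m_d.$$

Take $x=(\log N)^{1/4}$. Summed over all $d\in[D]$ and $\mathcal K\in\mathbb A_d$, these probabilities total at most $Ke^{-x}$, which tends to zero because $K\le\log_2N$. Thus, with probability tending to one, simultaneously for all these $d$ and $\mathcal K$,

$$\frac{|\widehat\tau_{\mathcal K}-\tau_{\mathcal K}|}{\widehat v}\le\frac v{\widehat v}\big(e^{24\varepsilon}t_d+x+R\big)\le t_d+o_{\mathbb P}\big(\sqrt{\log N}\big),\tag{A.5}$$

where the last remainder does not depend on $d$ or $\mathcal K$.

**Comparing with the critical values.** Recall that $\Phi^{-1}(1-u)\sim\sqrt{2\log(1/u)}$ as $u\to0$. Condition 2 then gives

$$q_d=\sqrt{t_d^2+2\delta'\log N}+o\big(\sqrt{\log N}\big).$$

Since $t_d\le\sqrt{2\log N}$, it follows that

$$q_d=O\big(\sqrt{\log N}\big),\qquad q_d-t_d\ge\big\{\sqrt{2+2\delta'}-\sqrt2+o(1)\big\}\sqrt{\log N}.$$

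By (A.5), the event

$$E=\big\{\widehat v\le2v,\ \text{ and }\ |\widehat\tau_{\mathcal K}-\tau_{\mathcal K}|<q_d\widehat v\ \text{ for all }d\in[D],\ \mathcal K\in\mathbb A_d\big\}$$

has probability tending to one.

**Running the algorithm on $E$.** We have $q_dv=O(\sqrt{\log N/N})=o(N^\delta)$. For large $N$, every nonzero effect therefore satisfies $|\tau_{\mathcal K}|>4q_dv\ge2q_d\widehat v$ on $E$. Consequently, on $E$, a candidate $\mathcal K\in\mathbb A_d$ satisfies $|\widehat\tau_{\mathcal K}|\ge q_d\widehat v$ if and only if $\tau_{\mathcal K}\ne0$.

The algorithm starts with $\widehat{\mathbb M}_0=\mathbb M_0^\star$. If $\widehat{\mathbb M}_{d-1}=\mathbb M^\star_{d-1}$, it next tests exactly $\mathbb A_d$ and retains $\mathbb A_d\cap\mathbb M_d^\star$, which equals $\mathbb M_d^\star$ by Condition 4. Hence, on $E$ and for large $N$, we have $\widehat{\mathbb M}_d=\mathbb M_d^\star$ for every $d\in[D]$. □
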